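# Exact and Near-Minimax Equilibrium Learning with Shaping Advice in General-Sum Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that learn together from sparse rewards can be guided by *shaping advice*, a difference of potentials added to the reward. For their actor-critic method SAM, Xiao, Ramasubramanian and Poovendran bound the limiting policy gradients of the original game by a multiple of the critic's error. This guarantee has an error floor, gives no rate, and rests on a convergence claim that fails in some competitive games. We propose D-SAM, which replaces the actor's gradient step by a search guided by topological degree. In every general-sum, partially observed stochastic game with smooth policies, and for all bounded advice and critics, the executed policies converge almost surely to a single exact first-order Nash equilibrium of the original game. With a fixed number $d$ of policy parameters and effective horizon $H$, accuracy $\epsilon$ takes $\tilde O(H^{(d+1)/2}\epsilon^{-2})$ episodes. We prove that every learner needs $\Omega(H^{(d+1)/2}\epsilon^{-2})$ episodes, already with two agents.

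## I. Introduction

In multi-agent reinforcement learning (MARL), several agents act in one environment and each tries to maximize its own return. A common arrangement is centralized training with decentralized execution (CTDE) [3]. The trainer sees all observations and actions, while each deployed policy uses only its own observation. When rewards are rare, the trainer can add potential-based advice [4], [5]. One then wants to know that the agents still solve the task they were given.

The authors of [1], [2] study this question for a two time-scale actor-critic called SAM. Their main result has two parts. The actors are stated to converge almost surely to the asymptotically stable equilibria of an ordinary differential equation (ODE) [1, Thm. IV.4]. At such a limit $\theta^*$, the gradients of the original game satisfy [1, Prop. IV.6]

$$|\nabla_{\theta_i}J_i(\theta^*)|\le C_i\,\mathcal E_i .\tag{1}$$

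Here $C_i$ bounds the score of agent $i$, and $\mathcal E_i$ measures the error of its linear critic.

The right side of (1) does not vanish with more data, and no sample complexity is given. Moreover, the set of stable equilibria can be empty, as Section IV-C shows. We address all three points. Our contributions are:

- We give an algorithm, D-SAM, whose executed policies converge almost surely to one exact first-order Nash equilibrium in every general-sum game (Theorem IV.5). If a stationary point exists, as [1] assumes, a variant achieves (1) with right side zero (Corollary IV.6). The advice may be learned during training, the critics may be arbitrary bounded networks, and no ergodicity is needed.
- We prove an almost sure last-iterate rate $\sqrt{H\log\log m/m}$ after $m$ episodes. We also show that $\tilde O\big((1+D\sqrt H)^{d-1}H\epsilon^{-2}\big)$ episodes suffice for accuracy $\epsilon$, where $D$ is the unknown largest distance from the starting point to an equilibrium.
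- We prove a lower bound that matches this in $H$, $D$ and $\epsilon$ up to one logarithm (Theorem V.3). It holds for any number $n\ge2$ of agents and any division of the parameters among them.

These are statistical results for fixed $d$. The constants, and the computation done by D-SAM, grow at least exponentially with $d$.

Section II reviews earlier work, and Section III fixes notation. Section IV describes and analyzes D-SAM. Section V constructs the hard tasks, and Section VI concludes.

## II. Related Work

Potential-based shaping preserves optimal policies [4] and Nash equilibria, although it can change which equilibrium is learned [6]. We use two known devices for keeping gradients unbiased: a zero terminal potential [7], and action-dependent control variates [8].

For a single agent, compatible features remove the critic's error floor [9]. The authors of [10] reach an $\epsilon$-stationary point with $\tilde O(\epsilon^{-2})$ episodes by reusing trajectories, assuming that importance weights have bounded variance. We reuse trajectories in a similar way, but only locally, where the needed moment bounds can be proved. Both of these analyses ascend one objective, which a general-sum game does not have. The stationarity lower bounds of [11] concern black-box reward and score feedback. In comparison, ours allows the learner to observe whole trajectories.

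Convergence guarantees for games usually need additional structure. Policy gradient converges locally near certain equilibria [12]. Global results cover generic normal-form games [13], finite zero-sum and identical-interest stochastic games [14], and risk-averse quantal equilibria of finite stochastic games [15]. A two time-scale scheme for finite, fully observed general-sum games was proposed in [16]. The method of [17] solves non-monotone variational inequalities, using exact second-order information and nondegeneracy conditions. We know of no earlier result that gives global almost sure convergence, or the minimax rate, for general-sum games with parameterized policies and general state spaces.

Our search builds on algorithms for Brouwer fixed points. With exact queries on a grid of side $N$, their complexity is $\Theta(N^{d-1})$, and divide and conquer attains it [18]–[20]. An exponential query lower bound for min-max problems in high dimension appears in [21]. In [22], a payoff is built from a target vector field to show that planar min-max problems are PPAD-complete. Our lower bound must keep the exact exponent under noise and with only two agents. To do so we adapt nonblocking routing [23], [24], the relational adversary method [25], and convex integration [26].

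## III. Background

### A. Stochastic Games

A game $\mathcal G$ has $n$ agents, an initial distribution, a transition kernel, and a discount factor $\gamma\in[0,1)$. Its state, observation and action spaces are standard Borel. At time $t$, agent $i$ sees an observation $o^i_t$ of the state, independently draws $a^i_t\sim\pi_{\theta_i}(\cdot|o^i_t)$, and receives $r^i_t$. We write $s_t$ and $a_t$ for the joint observation and action, and $-i$ for the other agents. The process $s_t$ need not be Markov.

Let $\theta_i\in\Theta_i\subset\mathbb R^{d_i}$, $\Theta=\prod_i\Theta_i$, $d=\sum_id_i\ge2$, and $H=1/(1-\gamma)$. An *episode* starts from the initial distribution and has an independent length $T$ with $\mathbb P(T>t)=\gamma^t$. The normalized value of agent $i$ is

$$J_i(\theta)=(1-\gamma)\,\mathbb E_\theta\sum_{t\ge0}\gamma^tr^i_t=\frac1H\,\mathbb E_\theta\sum_{t<T}r^i_t .$$

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

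### B. Multi-agent Policy Gradient

Let $\psi^i_t(\theta)=\nabla_{\theta_i}\log\pi_{\theta_i}(a^i_t|o^i_t)$ and $S^i_t=\sum_{t'\le t}\psi^i_{t'}$. Dropping the index $i$ means stacking over agents. The game's gradient field $v$ has blocks

$$v^i(\theta)=\nabla_{\theta_i}J_i(\theta)=\frac1H\,\mathbb E_\theta\sum_{t<T}r^i_tS^i_t(\theta).\tag{2}$$

This is the likelihood-ratio formula, which is valid when rewards and scores are bounded.

For convex $\Theta$, let $\Gamma$ be the projection onto $\Theta$, and let $\mathcal N(\theta)$ be the normal cone at $\theta$. Define

$$\operatorname{res}(\theta)=\operatorname{dist}\big(v(\theta),\mathcal N(\theta)\big).$$

This is the norm of the projected gradient $\hat\Gamma(v(\theta))$ in the notation of [1]. At interior points it equals $|v(\theta)|$. We call $\theta$ an *equilibrium* (a first-order Nash equilibrium) if $\operatorname{res}(\theta)=0$. Equivalently, no agent has a feasible direction in which its value has a positive derivative.

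## IV. Shaping Advice in General-Sum Multi-Agent RL

D-SAM follows the CTDE paradigm. The trainer uses shaped temporal-difference (TD) errors to estimate $v$ near the current policy, and then chooses the next policy.

### A. Shaping Advice

Agent $i$ has a potential $\phi_i(s,a)$. Write $\phi^i_t=\phi_i(s_t,a_t)$. Since random termination accounts for discounting, the two forms of advice in [1] become

$$\begin{aligned}\text{look-ahead:}\quad&F^i_t=\phi^i_{t+1}-\phi^i_t,&&\text{with }\phi^i_T:=0,\\ \text{look-back:}\quad&F^i_t=\phi^i_t-\phi^i_{t-1},&&\text{with }\phi^i_{-1}=\phi^i_{T-1}:=0.\end{aligned}$$

### B. Centralized Critic

Agent $i$ also has a critic $V_i(s)$, and we set $V_i(s_T):=0$. Its TD-error is

$$\delta^i_t=r^i_t+F^i_t+V_i(s_{t+1})-V_i(s_t).$$

For look-ahead advice, let $c^i_t(\theta)=\int\phi_i(s_t,a,a^{-i}_t)\nabla_{\theta_i}\pi_{\theta_i}(a|o^i_t)\,da$. For look-back advice, let $c^i_t=0$. From an episode played with parameter $\beta$, we estimate $v(\theta)$ by $g(\theta)=w(\theta)u(\theta)$, where

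$$u^i(\theta)=\frac1H\sum_{t<T}\Big(\psi^i_t(\theta)\sum_{t'=t}^{T-1}\delta^i_{t'}+c^i_t(\theta)\Big),\qquad w(\theta)=\prod_{t<T}\prod_{i=1}^n\frac{\pi_{\theta_i}(a^i_t|o^i_t)}{\pi_{\beta_i}(a^i_t|o^i_t)} .$$

### C. Shaping Advice in Multi-Agent Actor-Critic

The familiar cycling in matching pennies shows why the actor must change. Take one state, actions $\pm1$, policies $\pi_{\theta_i}(a)=(1+a\theta_i)/2$ with $|\theta_i|\le1/2$, and rewards $r^1=-r^2=a^1a^2$. A scalar critic $\omega_i$ represents the value exactly.

With any look-ahead advice, SAM multiplies the score by $r^i_t+\gamma\phi_i(a_{t+1})+(\gamma-1)\omega_i$. Under a fixed policy, only the first term is correlated with the score. The actor ODE is therefore the projection of $\dot\theta=(\theta_2,-\theta_1)$. Its only equilibrium is the origin, which is surrounded by closed orbits. Thus the set to which [1, Thm. IV.4] asserts convergence is empty.

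Our actor instead locates a zero of the normal map [27]

$$\Lambda(y)=H(y-\Gamma y)-v(\Gamma y),\qquad y\in\mathbb R^d .$$

Since $y-\Gamma y\in\mathcal N(\Gamma y)$, we have

$$\operatorname{res}(\Gamma y)\le|\Lambda(y)|.\tag{3}$$

Fix a confidence level $\alpha\in(0,1/2]$ and a starting point $\theta^0\in\Theta$, for example the result of running SAM for a while. Put

$$\ell=c_0/\sqrt H,\qquad e_k=C_0\sqrt H\,2^{-k},$$

with constants $c_0,C_0$ chosen in Theorem IV.3. Tile $\mathbb R^d$ by closed cubes of diameter $\ell$, called *cells*, with $\theta^0$ as a vertex. Halving all sides of a cube gives its $2^d$ *children*, taken in a fixed order. Descendants of the same generation are ordered lexicographically.

**Testing a cell.** The $l$-th test of the run, applied to a cell $K$, starts from the center $y_0$ of $K$. Its round $k=1,2,\dots$ has three steps.

1. Play $\Gamma y_{k-1}$ for $b_{l,k}=\lceil8\log(4l^2k^2/\alpha)\rceil$ batches of $4^k$ episodes.
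2. For each center $y$ of a generation-$k$ descendant of $K$, estimate $v(\Gamma y)$ by the coordinatewise median of the batch means of $g(\Gamma y)$. Substituting this into $\Lambda$ gives $\hat\Lambda(y)$.
3. If some center has $|\hat\Lambda(y)|\le2e_k$, let $y_k$ be the first such center and continue. Otherwise, end the test and return the function
$$\tilde\Lambda_K(x)=\sum_y\big(\ell2^{-k}-|x-y|\big)_+\,\hat\Lambda(y).$$

A round is *accurate* if $|\hat\Lambda(y)-\Lambda(y)|\le e_k$ at all its centers.

**Measuring a cube.** Given a cube $P$ made of cells, test in a fixed order each cell of $P$ that meets $\partial P$. If all these tests return, the *measured degree* of $P$ is the Brouwer degree of $\sum_K\tilde\Lambda_K$ on $P$. We set it to $0$ if this sum has a zero on $\partial P$. Computing it requires no further episodes.

**Searching.** Let $Q_j$ be the cube centered at $\theta^0$ with $2^{j+1}$ cells per side. A *pass* measures $Q_0,Q_1,\dots$ until it finds a nonzero degree. It then repeatedly moves to the first child with nonzero measured degree. The pass ends if there is no such child or if it has moved to a single cell, and a new pass then begins. We will show that the run eventually stays in one test forever.

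### D. Analysis

We first control the gradient estimates, then the actor inside one cell, and finally the whole run.

**Assumption IV.1.**

1. Rewards satisfy $|r^i_t|\le1$.
2. Each $\Theta_i$ is nonempty, compact and convex.
3. On a neighborhood of $\Theta$, the policy densities are positive and continuously differentiable in $\theta$. The score $\psi_t(\theta)$ is bounded by $L$ and is $L$-Lipschitz in $\theta$.
4. The functions $\phi_i$ and $V_i$ are measurable, bounded by $BH$, and fixed within an episode. Between episodes they may change in any way that depends on the past.

Convexity is not stated in [1]. It makes $\Gamma$ single-valued and guarantees that an equilibrium exists. Below, $c$ and $C$ denote positive constants that depend only on $d,L,B$ and may change between lines. We use the following standard facts.

**Lemma IV.2** ([28]–[30]).

(a) *(Burkholder.) For $q\ge2$, martingale differences $X_j\in\mathbb R^d$ satisfy $\|\sum_jX_j\|_q\le C_{q,d}(\sum_j\|X_j\|_q^2)^{1/2}$.*

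(b) *(Brouwer degree.) Let $P$ be a cube, and let $G:P\to\mathbb R^d$ be continuous with no zero on $\partial P$. The integer $\deg(G,P)$ depends only on $G|_{\partial P}$, and is invariant under homotopies with no zero on $\partial P$. It vanishes if $G$ has no zero. It is additive over a subdivision into cubes whose boundaries contain no zero. It is unchanged on passing to a smaller cube whose interior contains all the zeros. For interior $y_0$, the map $y\mapsto\pm(y-y_0)$ has degree $(\pm1)^d$.*

(c) *(Hopf.) Degree gives an isomorphism $\pi_{d-1}(\mathbb R^d\setminus\{0\})\cong\mathbb Z$. In particular, a nowhere-zero continuous map on $\partial P$ of degree zero has a nowhere-zero continuous extension to $P$.*

**Theorem IV.3.** *Under Assumption IV.1, $|v|\le C\sqrt H$. There are $c_0=c_0(d,L)\le1$ and $C_0=C_0(d,L,B)\ge1$ such that:*

*(i) $\Lambda$ and $v\circ\Gamma$ change by at most $e_k$ over any distance of at most $\ell2^{-k}$;*

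*(ii) given the past, round $k$ of test $l$ is inaccurate with probability at most $\alpha/(4l^2k^2)$.*

*Proof.* **Unbiasedness.** Telescoping the TD-errors gives

$$Hu^i(\theta)=\sum_{t<T}r^i_tS^i_t(\theta)+\sum_{t<T}\zeta^i_t(\theta).\tag{4}$$

Here $\zeta^i_t=c^i_t-\psi^i_t(\phi^i_t+V_i(s_t))$ for look-ahead advice, and $\zeta^i_t=-\psi^i_t(\phi^i_{t-1}+V_i(s_t))$ for look-back advice.

Under $\mathbb P_\theta$, condition on $T$, on the history before $a_t$, and on $a^{-i}_t$. Then $\psi^i_t(\theta)$ has mean zero, and in the look-ahead case $\psi^i_t(\theta)\phi^i_t$ has mean $c^i_t(\theta)$. Hence $\psi_t(\theta)$ and $\zeta_t(\theta)$ are martingale differences given $T$. By (2), $\mathbb E_\theta u(\theta)=v(\theta)$. Since $w(\theta)=d\mathbb P_\theta/d\mathbb P_\beta$, we obtain $\mathbb E_\beta g(\theta)=v(\theta)$.

**Moments.** Work under $\mathbb P_\beta$. Put $p=2d$ and $q=3p$, and let $\theta,\theta'\in\Theta$ lie within $\ell$ of $\beta$. The length $T$ is stochastically dominated by $1+HE$, with $E$ standard exponential. Therefore $\mathbb Ee^{T/(2H)}\le4$, and every fixed moment of $T/H$ is bounded.

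Given $T$, Lemma IV.2(a) bounds the $L^q$ norm of each $S_t(\beta)$ by $C\sqrt T$, and that of $\sum_t\zeta_t(\beta)$ by $CH\sqrt T$. Write $S=S_{T-1}$. By (4), both $\|u(\beta)\|_q$ and $\|S(\beta)\|_q$ are at most $C\sqrt H$.

The map $\theta_i\mapsto\nabla\pi_{\theta_i}(\cdot|o)$ is $(L+L^2)$-Lipschitz into $L^1$, so each $\zeta_t$ is $CH$-Lipschitz. On every episode, $u$ and $S$ are thus Lipschitz with constant $CT(1+T/H)$. This constant has $L^q$ norm at most $CH$. As $H\ell\le\sqrt H$,

$$\|u(\theta)\|_q+\|S(\theta)\|_q\le C\sqrt H,\qquad\|u(\theta)-u(\theta')\|_q\le CH|\theta-\theta'|.$$

Next, $\log w(\theta)\le\langle S(\beta),\theta-\beta\rangle+LT\ell^2/2$. Choose $c_0=(1+qL+q^2L^2)^{-1/2}$. Applying Hoeffding's lemma to each increment of $\langle S(\beta),\theta-\beta\rangle$ gives

$$\mathbb E[w(\theta)^q\mid T]\le\exp\big((q^2L^2+qL)T\ell^2/2\big)\le e^{T/(2H)} .$$

So $\|w(\theta)\|_q\le4$. Since $\nabla w=wS$, writing $\theta_x=\theta'+x(\theta-\theta')$ we have

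$$g(\theta)-g(\theta')=w(\theta)\big(u(\theta)-u(\theta')\big)+u(\theta')\int_0^1w(\theta_x)\langle S(\theta_x),\theta-\theta'\rangle\,dx .$$

Hölder's inequality now yields

$$\|g(\theta)\|_p\le C\sqrt H,\qquad\|g(\theta)-g(\theta')\|_p\le CH|\theta-\theta'|.\tag{5}$$

Taking expectations shows that $|v|\le C\sqrt H$ and that $v$ is locally $CH$-Lipschitz. By convexity it is globally so, and hence so are $v\circ\Gamma$ and $\Lambda$. This proves (i) for large $C_0$.

**Uniform error.** Let $Z(\theta)$ be the average of $g(\theta)-v(\theta)$ over $m$ episodes played with $\beta$. The summands are martingale differences, even if the advice and critics change. By (5) and Lemma IV.2(a),

$$\|Z(\beta)\|_p\le C\sqrt{H/m},\qquad\|Z(\theta)-Z(\theta')\|_p\le CH|\theta-\theta'|/\sqrt m .$$

Take $\ell2^{-j}$-nets of $\{\theta\in\Theta:|\theta-\beta|\le\ell\}$ with at most $C2^{jd}$ points, starting from $\{\beta\}$ at $j=0$. Link each net point to a nearest point of the preceding net. The largest increment of $Z$ over the links at level $j$ has expectation at most

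$$(C2^{jd})^{1/p}\,CH\ell2^{-j}/\sqrt m\le C2^{-j/2}\sqrt{H/m}.$$

Summing over $j$ and using continuity gives $\mathbb E\sup|Z|\le C\sqrt{H/m}$.

All points $\Gamma y$ used in a round lie within $\ell$ of the parameter being played. Call a batch bad if $\sup|Z|>e_k/\sqrt d$. For large $C_0$, Markov's inequality shows that each batch is bad with conditional probability at most $1/4$. By the Azuma–Hoeffding inequality, at least half the batches are bad with probability at most $e^{-b_{l,k}/8}$. Otherwise, every coordinate of every median has error at most $e_k/\sqrt d$. This proves (ii). ∎

**Theorem IV.4.** *Consider a test of a cell $K$.*

*(i) If it returns in an accurate round, then $\langle\tilde\Lambda_K,\Lambda\rangle\ge0$ everywhere, with strict inequality on $K$. In particular, $\Lambda$ has no zero in $K$.*

*(ii) If an accurate round $k$ selects $y_k$, then $|\Lambda(y_k)|\le3e_k$.*

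*(iii) Suppose the test never returns and all but finitely many rounds are accurate. Then $y_k$ converges to a zero of $\Lambda$ in $K$ that depends only on $\Lambda$ and $K$.*

*Proof.* (i) If $|x-y|\le\ell2^{-k}$ for a center $y$, then

$$|\Lambda(x)-\hat\Lambda(y)|\le2e_k<|\hat\Lambda(y)|,$$

so $\langle\Lambda(x),\hat\Lambda(y)\rangle>0$. Every $x\in K$ gives positive weight to at least one center.

(ii) This is the triangle inequality.

(iii) By (ii) and compactness, $K$ contains a zero. Let $K_j$ be its first generation-$j$ descendant that contains a zero. The lexicographic order gives $K_{j+1}\subset K_j$, so these cubes shrink to a zero $y^*$.

Fix $j$. In an accurate round $k\ge j$, the center of $K_k$ satisfies $|\hat\Lambda|\le2e_k$. The selected cube therefore descends from $K_j$ or from an earlier generation-$j$ cube. On those earlier cubes, $|\Lambda|$ is bounded away from zero, so (ii) excludes them for large $k$. Hence $y_k\in K_j$ eventually, and $y_k\to y^*$. ∎

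We can now prove the main result. Let $\theta^m$ be the parameter played in episode $m$ of D-SAM. Let $D\le\operatorname{diam}\Theta$ be the largest distance from $\theta^0$ to an equilibrium, and put $M=1+D\sqrt H$. The algorithm does not know $D$.

**Theorem IV.5.** *Under Assumption IV.1, the following hold in every game $\mathcal G$ and for either form of advice.*

*(i) Almost surely, $\theta^m$ converges to an equilibrium of $\mathcal G$, and*

$$\limsup_{m\to\infty}\sqrt{\frac m{\log\log m}}\;\operatorname{res}(\theta^m)\le C\sqrt H .$$

*(ii) There is an equilibrium $\theta^\dagger$, depending on $\theta^0$ but not otherwise on the advice or critics, such that $\theta^m\to\theta^\dagger$ with probability at least $1-\alpha$.*

*(iii) With probability at least $1-\alpha$, simultaneously for all $\epsilon\in(0,1]$,*

$$\#\{m:\operatorname{res}(\theta^m)>\epsilon\}\le C\,M^{d-1}\,\frac H{\epsilon^2}\,\log\frac{M\log(3H/\epsilon)}{\alpha}.$$

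*Proof.* The function $\Lambda(y)-H(y-\theta^0)$ is bounded. Hence $\Lambda$ has degree $1$ on all sufficiently large $Q_j$, and equilibria exist by (3). If $\Lambda(y)=0$, then $\Gamma y$ is an equilibrium and $|y-\Gamma y|=|v(\Gamma y)|/H\le C/\sqrt H$. All zeros thus lie within $D+C/\sqrt H$ of $\theta^0$. By Lemma IV.2(b), there is $j^*$ with $2^{j^*}\le CM$ such that $\deg(\Lambda,Q_j)=1$ for all $j\ge j^*$.

Suppose a measurement of $P$ finishes using only accurate rounds. Theorem IV.4(i) gives $\langle\sum_K\tilde\Lambda_K,\Lambda\rangle>0$ on $\partial P$. The straight-line homotopy then shows that the measured degree equals $\deg(\Lambda,P)$.

*A pass with only accurate rounds stays forever in one test.* Suppose instead that all its tests return. The pass finds a cube of nonzero degree no later than $Q_{j^*}$. By additivity it always finds a child of nonzero degree, so it reaches a single cell of nonzero degree. That cell contains a zero, and yet its test returned. This contradicts Theorem IV.4(i).

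Such a pass measures at most $1+2^d$ cubes with $2^j$ cells per side, for each $j\le j^*+1$. Each of these measurements uses at most $2d\,2^{j(d-1)}$ tests. Since $d\ge2$, the pass starts at most $CM^{d-1}$ tests.

The probabilities in Theorem IV.3(ii) sum to less than $\alpha$. So all rounds are accurate with probability at least $1-\alpha$. By the Borel–Cantelli lemma, almost surely only finitely many rounds are inaccurate.

(i) Work on the latter event, and suppose that every test returns. Every pass is then finite, because an accurate measurement of a large $Q_j$ gives $1$. A sufficiently late pass has only accurate rounds, which contradicts the claim above. So some test $l$ never returns. Theorem IV.4(iii) and (3) give convergence to an equilibrium.

If episode $m$ belongs to a late round $k$ of this test, then $4^{k-1}\le m\le C4^k\log k$. Therefore

$$\operatorname{res}(\theta^m)\le3e_{k-1}\le C\sqrt{H\log\log m/m}.$$

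(ii) Suppose all rounds are accurate. By Theorem IV.4, a test returns exactly when its cell contains no zero. All measured degrees are correct. The sequence of tested cells, and the limit inside the last one, are thus determined by $\Lambda$ and the grid. Neither depends on the advice or critics.

(iii) Again suppose all rounds are accurate. Let $k_\epsilon$ be the least $k$ with $3e_k\le\epsilon$, so that $4^{k_\epsilon}\le CH/\epsilon^2$. By (3) and Theorem IV.4(ii), every round $k>k_\epsilon$ plays a parameter with residual at most $\epsilon$. The first $k_\epsilon$ rounds of test $l$ use at most $2\cdot4^{k_\epsilon}b_{l,k_\epsilon}$ episodes. Summing over $l\le CM^{d-1}$ proves the bound. ∎

**Corollary IV.6.** *Let Assumption IV.1 hold.*

*(a) Given $\epsilon\in(0,1]$, a variant of D-SAM outputs, with probability at least $1-\alpha$, a point of residual at most $\epsilon$ within $CM^{d-1}H\epsilon^{-2}\log(M/\alpha)$ episodes.*

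*(b) Suppose $\Theta$ contains a zero of $v$. Then the parameters played by a variant of D-SAM converge almost surely to a point $\theta^*$ with $\nabla_{\theta_i}J_i(\theta^*)=0$ for every $i$.*

*Proof.* (a) In test $l$, run only round $k_\epsilon$. Play the projected center of the cell, and use $\lceil8\log(2l^2/\alpha)\rceil$ batches. As soon as a center $y$ is selected, stop and output $\Gamma y$. All rounds are accurate with probability at least $1-\alpha$. On that event, the preceding proof shows that one of the first $CM^{d-1}$ tests selects a center, and $\operatorname{res}(\Gamma y)\le3e_{k_\epsilon}\le\epsilon$.

(b) Replace $\Lambda$ by $-v\circ\Gamma$, and test cyclically the finitely many cells that meet $\Theta$. Theorem IV.4 holds unchanged. Almost surely all late rounds are accurate, and a test of a cell containing a zero cannot return in such a round. So some test runs forever, and Theorem IV.4(iii) applies. ∎

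Part (b) removes the floor in (1). The quality of the advice and critics can still affect the cost through the starting point. For example, suppose the game satisfies an error bound $|\theta-\theta^*|\le A\operatorname{res}(\theta)$, and SAM supplies a point $\theta^0$ obeying (1). Then $D\le A(\sum_iC_i^2\mathcal E_i^2)^{1/2}$. Once this is $O(H^{-1/2})$, only $\tilde O(H/\epsilon^2)$ further episodes are needed.

### E. Algorithm

Algorithm 1 collects the steps. Each agent acts on its own observation throughout, and only the trainer uses joint information.

> **Algorithm 1: D-SAM**
>
> **Input:** potentials $\phi_i$, critics $V_i$, confidence level $\alpha$.
>
> 1. Choose $\theta^0\in\Theta$, optionally by running SAM, and form the cells.
> 2. Measure $Q_0,Q_1,\dots$ until one has nonzero degree. Call it $P$.
> 3. While $P$ is not a cell and has a child of nonzero measured degree, replace $P$ by the first such child.
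> 4. Go to step 2.
>
> After any episode, $\phi_i$ and $V_i$ may be updated by any rule and clipped to $[-BH,BH]$.

## V. Hard Tasks

This section shows that no learner improves on Corollary IV.6(a) by more than a logarithm. Fix $n\ge2$ and $d_1,\dots,d_n\ge1$. Constants now depend only on $d$. We hide a sink in a flow on a grid, turn the flow into payoffs, and turn the payoffs into a game with a delayed reward.

### A. Task Descriptions

**1) Routes.** Fix $N\ge2$. The *terminals* are the $N^{d-1}$ points of $\{0,\dots,N-1\}^{d-1}\times\{0\}$. The *leg* from a terminal $z$ to a waypoint $y\in\{0,\dots,N-1\}^d$ is the lattice path that corrects coordinate $d$, then coordinate $d-1$, and so on. It *uses* the $d$ lines

$$\{(z_1,\dots,z_{j-1},*,y_{j+1},\dots,y_d)\},\qquad j=1,\dots,d.$$

A *route* is specified by a tail terminal, a waypoint and a head terminal. It follows the tail's leg forward and the head's leg backward. The tail and head may coincide.

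Put $\kappa=8d+1$. A *system* is a set of routes with distinct tails and distinct heads in which each line is used by at most $\kappa$ legs. It is *full* if its heads are exactly the terminals other than $0$. In a full system exactly one terminal is not a tail, and we call it the *sink*.

**Lemma V.1.** *Given a system, an unused tail and an unused head, at least half of all waypoints give a route that can be added to the system. In particular, full systems exist.*

*Proof.* Take a uniform waypoint. The $j$-th line of the leg from $z$ is uniform among $N^{d-j}$ lines. These lines can be used only by legs of the $N^{d-j}$ terminals that share their first $j-1$ coordinates with $z$. Each terminal has at most two legs. So at most a fraction $1/(4d)$ of these lines is used by $8d$ or more legs.

With probability at least $1/2$, all $2d$ lines of the new route are therefore used by at most $8d-1$ existing legs. The new route adds at most two legs to any line. ∎

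Sending one unit along each route of a system gives an integer flow $I$ on the edges of $\{0,\dots,N-1\}^d$, with $|I|\le\kappa$. Extend it by zero to $\mathbb Z^d$, and let $\operatorname{div}I$ denote net outflow. Call $z\in\mathbb Z^d$ a *defect* if $\operatorname{div}I(z)\ne\mathbf 1\{z=0\}$. The only defect of a full system is its sink. Let $\mathcal U_I$ be the union of the closed unit cubes centered at the non-defects.

**2) Payoffs.** For $f=(f_1,\dots,f_n):\mathbb R^d\to\mathbb R^n$, let $\mathcal Df$ stack the gradients of each $f_i$ in the coordinates of agent $i$. Fix a smooth, odd, nondecreasing function $\sigma$ that equals $1$ on $[1/2,\infty)$. For every $i$, put

$$f^\circ_i(x)=-\sum_{j=1}^d\int_0^{x_j}\sigma(t)\,dt,\qquad\text{so that}\qquad\mathcal Df^\circ(x)=(-\sigma(x_j))_{j\le d}.$$

The next lemma is where two agents are needed. Its locality property prevents payoff values from revealing distant parts of the flow.

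**Lemma V.2.** *There are $\mu\in(0,1]$ and $C$, independent of $N$, and smooth payoffs $f^I$ for all the flows above, such that:*

*(a) $|\mathcal Df^I|\ge\mu$ on $\mathcal U_I$;*

*(b) $f^I-f^\circ$ vanishes outside $[-2,N+1]^d$, and its derivatives of orders $0,1,2$ are bounded by $C$;*

*(c) $f^I(x)=f^{I'}(x)$ whenever $I$ and $I'$ agree on all edges with an endpoint within $\ell_\infty$-distance $1$ of $x$.*

*Proof.* **Step 1: a vector field.** The field $\mathcal Df^\circ$ vanishes only in the interior of the unit cube at $0$. Its degree there is $(-1)^d$, since $\langle\mathcal Df^\circ(x),x\rangle<0$ on the boundary.

Consider the facet between the cubes at neighbors $z,z'$ with $I(z,z')\ne0$. By Lemma IV.2(c), we can glue a sphere map of any chosen degree into the field on this facet. This keeps the field continuous, nowhere zero, and unchanged on the facet's boundary. Choose the map to lower the degree of the cube at $z$ by $(-1)^dI(z,z')$. It then raises the degree at $z'$ by the same amount. After all these changes, the cube at $z$ has degree

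$$(-1)^d\big(\mathbf 1\{z=0\}-\operatorname{div}I(z)\big).$$

Keep $\mathcal Df^\circ$ on cubes with no changed facet. Extend the field continuously into every other cube. At non-defects, Lemma IV.2(c) lets us do so without zeros.

Up to translation, $\mathcal Df^\circ$ has only $3^d$ forms on a cube, and $|I|\le\kappa$. There are therefore only finitely many facet and cube patterns. Fix one choice for each pattern. The resulting fields $\tilde W$ have a common bound, a common modulus of continuity, and a common lower bound $|\tilde W|\ge2\mu_0>0$ on $\mathcal U_I$.

Let $\Delta$ be a mollification of $\tilde W-\mathcal Df^\circ$ at a sufficiently small fixed radius below $1/2$. Then $|\mathcal Df^\circ+\Delta|\ge\mu_0$ on $\mathcal U_I$. The field $\Delta$ is supported in $[-1,N]^d$, and each of its derivatives is bounded uniformly in $N$ and $I$. Its germ at $x$ depends only on the edges named in (c).

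**Step 2: realizing the field by payoffs.** We remove the coordinates of $\Delta$ one at a time, by an explicit form of convex integration. Let $\mathbf e_k$ be the coordinate vectors. Starting from $f^{(0)}=f^\circ$, we construct $f^{(j)}$ such that

$$W^{(j)}=\mathcal Df^{(j)}+\sum_{k>j}\Delta_k\mathbf e_k\qquad\text{satisfies}\qquad|W^{(j)}|\ge\mu_j>0\ \text{ on }\mathcal U_I .$$

We also maintain that $f^{(j)}-f^\circ$ is supported in $[-2,N+1]^d$ and has uniformly bounded derivatives of each order. Its germ at $x$ will depend on $I$ only through the germ of $\Delta$ at $x$.

Write $W=W^{(j-1)}$. Let agent $i$ own coordinate $j$, and choose a coordinate $j'$ owned by an agent $i'\ne i$. Put $q=W_j+\mathrm iW_{j'}\in\mathbb C$, and let $W^\perp$ denote the remaining coordinates of $W$. Let $\varrho$ be a fixed smooth function of $|W|^2$ that equals $|W|^{-2}$ when $|W|\ge\mu_{j-1}$. Let $\chi(x)\in[0,1]$ be a smooth cutoff with uniformly bounded derivatives, equal to $1$ on $[-1,N]^d$ and to $0$ outside $[-2,N+1]^d$. Define

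$$\Omega(x,t)=q\Big(1+\frac\chi2e^{-\mathrm it}\Big)\exp\big(-2\Delta_j\varrho\,\bar q\,e^{\mathrm it}\big)-\Delta_j\big(1-\varrho|q|^2\big).$$

Expand the exponential and use $\chi\Delta_j=\Delta_j$. The mean of $\Omega$ over $t\in[0,2\pi]$ is

$$q-\Delta_j\varrho|q|^2-\Delta_j(1-\varrho|q|^2)=q-\Delta_j .$$

Hence $\Xi(x,t)=\int_0^t(\Omega(x,t')-q+\Delta_j)\,dt'$ is periodic in $t$ and has uniformly bounded derivatives. It vanishes wherever $\chi=0$.

To obtain $f^{(j)}$, add the real part of $\lambda^{-1}\Xi\big(x,\lambda(x_j+x_{j'})\big)$ to $f^{(j-1)}_i$, and add its imaginary part to $f^{(j-1)}_{i'}$. Agent $i$ does not own $x_{j'}$, and agent $i'$ does not own $x_j$. So, up to a uniform error $O(1/\lambda)$, the field $W^{(j)}$ has complex $(j,j')$-component

$$q+(\Omega-q+\Delta_j)-\Delta_j=\Omega,$$

and its other components are $W^\perp$.

On $\mathcal U_I$ we have $1-\varrho|q|^2=|W^\perp|^2/|W|^2$. The exponent in $\Omega$ is bounded, and $|1+\chi e^{-\mathrm it}/2|\ge1/2$. Therefore

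$$|\Omega|\ge c|q|-C|W^\perp|^2 .$$

Since $|q|^2+|W^\perp|^2\ge\mu_{j-1}^2$, the quantity $|\Omega|+|W^\perp|$ has a positive lower bound that is independent of $\lambda$, $N$ and $I$. A sufficiently large constant $\lambda$ therefore gives $\mu_j>0$. The support, derivative and germ properties follow from the formulas. Finally, take $f^I=f^{(d)}$ and $\mu=\min(\mu_d,1)$. ∎

**3) Games.** Agent $i$ chooses an action in $\{0,1\}^{d_i}$. Its policy draws independent bits with means $\theta_i\in[1/4,3/4]^{d_i}$. Assumption IV.1(3) holds with $L=25\sqrt d$. Let $\theta^0=(1/2,\dots,1/2)$.

For a small constant $c_1$ chosen below, and for given $H,D,\epsilon$, set

$$\nu=c_1\sqrt H,\qquad N=\Big\lfloor\frac{D\nu}{8\sqrt d}\Big\rfloor,\qquad\eta=\frac{32\epsilon}{\mu\nu},\qquad x(\theta)=\nu(\theta-\theta^0).$$

A system $X$ with flow $I$ defines functions $U_i(\theta)=\eta f^I_i(x(\theta))$ on $[0,1]^d$, and a game $\mathcal G_X$ as follows.

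- During the first $h=\lceil H\rceil$ steps, rewards are zero. The state records the time and the sum of the joint actions.
- Let $\bar a$ be the average of these $h$ actions. The game then enters an absorbing state in $\{\pm1\}^n$ whose coordinates are independent with means $U_i(\bar a)$.
- At every later step, agent $i$ receives coordinate $i$ of that state.

The game is finite and fully observed, and $J_i(\theta)=\gamma^h\,\mathbb E_\theta U_i(\bar a)$.

### B. Results

A *learner* knows the family of games, but not which game it is playing. It observes all states and rewards, and chooses joint actions by any randomized, history-dependent rule. In particular, it may use any advice or critic computed from this information.

**Theorem V.3.** *There are $c,C>0$, depending only on $d$, with the following property. Let $H\ge2$, $C/\sqrt H\le D\le1$ and $0<\epsilon\le c$. For every full system $X$, all equilibria of $\mathcal G_X$ lie within $D$ of $\theta^0$. Suppose a learner uses at most $m$ episodes and, in each of these games, outputs a point of residual at most $\epsilon$ with probability at least $2/3$. Then*

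$$m\ge c\,(D\sqrt H)^{d-1}\,\frac H{\epsilon^2}.$$

*Proof.* Once $c_1$ is fixed, taking $C$ large ensures $N\ge2$ and $\nu\ge1$. Taking $c$ small ensures $|U_i|\le C\eta(1+\nu)\le1/2$. The games are then well defined for all systems, whether full or not.

**Approximate equilibria reveal the sink.** Let $\bar a'$ be $\bar a$ with one of the $h$ bits in coordinate $j$ set to zero. Differentiating the binomial law gives

$$\partial_j\,\mathbb E_\theta U_i(\bar a)=h\,\mathbb E_\theta\big[U_i(\bar a'+\mathbf e_j/h)-U_i(\bar a')\big].$$

The Hessian of $U_i$ is bounded by $C\eta\nu^2$, and $\mathbb E|\bar a'-\theta|\le C/\sqrt h$. The right side thus differs from $\partial_jU_i(\theta)$ by at most $C\eta\nu^2/\sqrt H=Cc_1\eta\nu$. Choose $c_1$ so small that

$$\big|v(\theta)-\gamma^h\eta\nu\,\mathcal Df^I(x(\theta))\big|\le\gamma^h\eta\nu\mu/2 .\tag{6}$$

For $H\ge2$ we have $\gamma^h\ge1/8$. If $\theta$ is interior and $x(\theta)\in\mathcal U_I$, then (6) and Lemma V.2(a) give $\operatorname{res}(\theta)\ge\eta\nu\mu/16=2\epsilon$.

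If $\theta\in\partial\Theta$, some coordinate has $|x_j(\theta)|=\nu/4\ge2N$. Near that point $f^I=f^\circ$. By (6), the $j$-th coordinate of $v(\theta)$ points inward and has magnitude at least $2\epsilon$. Again $\operatorname{res}(\theta)\ge2\epsilon$.

So, for a full system, $\operatorname{res}(\theta)\le\epsilon$ forces $x(\theta)$ into the open unit cube at the sink. In particular, $|\theta-\theta^0|\le\sqrt dN/\nu\le D$. Let $\mathbb P_X$ be the law of the learner's transcript and output in $\mathcal G_X$. Full systems $X,X'$ with different sinks have disjoint sets of correct outputs, and hence

$$\operatorname{TV}(\mathbb P_X,\mathbb P_{X'})\ge1/3.\tag{7}$$

**Deleting a typical route is hard to detect.** Let $X^\tau$ be $X$ without the route whose head is $\tau$. Let $m_\tau$ count the episodes that reach the absorbing state with $x(\bar a)$ within $\ell_\infty$-distance $1$ of a vertex of that route.

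The games $\mathcal G_X$ and $\mathcal G_{X^\tau}$ differ only in the transition into the absorbing state. By Lemma V.2(c), this transition differs only in the episodes counted by $m_\tau$. By Lemma V.2(b), its means then differ by at most $C\eta$. Two $\pm1$ variables with means $z,z'\in[-1/2,1/2]$ have relative entropy at most $\frac43(z-z')^2$. The chain rule gives

$$\operatorname{KL}(\mathbb P_X\|\mathbb P_{X^\tau})\le C\eta^2\,\mathbb E_Xm_\tau .$$

Any point is within $\ell_\infty$-distance $1$ of at most $3^d$ vertices, and each vertex lies on at most $d\kappa$ routes. Thus $\sum_\tau m_\tau\le3^dd\kappa\,m$, and

$$\sum_\tau\operatorname{KL}(\mathbb P_X\|\mathbb P_{X^\tau})\le C\eta^2m.\tag{8}$$

**Moving the sink.** Call full systems $X,X'$ *adjacent at $\tau$* if $X^\tau=X'^\tau$ and their sinks differ. This relation is symmetric. The neighbors of $X$ at $\tau$ arise by adding to $X^\tau$ a route from the sink of $X$ to $\tau$. By Lemma V.1, there are between $N^d/2$ and $N^d$ of them, for every terminal $\tau\ne0$.

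Choose $(X,X',\tau)$ uniformly among all adjacent triples. Given $X$, each $\tau$ has probability at most $2/(N^{d-1}-1)$. By (8),

$$\mathbb E\,\operatorname{KL}(\mathbb P_X\|\mathbb P_{X^\tau})\le C\eta^2m/N^{d-1}.$$

By symmetry, the same bound holds for $X'$. Apply the triangle inequality to (7) through the common system $X^\tau=X'^\tau$. The inequalities of Pinsker and Jensen then give

$$\frac13\le\mathbb E\operatorname{TV}(\mathbb P_X,\mathbb P_{X^\tau})+\mathbb E\operatorname{TV}(\mathbb P_{X'},\mathbb P_{X'^\tau})\le C\sqrt{\eta^2m/N^{d-1}} .$$

Therefore $m\ge cN^{d-1}/\eta^2\ge c(D\sqrt H)^{d-1}H/\epsilon^2$. ∎

Take $D=1$ and combine Theorem V.3 with Corollary IV.6(a). For fixed $d$, large $H$ and small $\epsilon$, the minimax number of episodes lies between

$$c\,H^{(d+1)/2}\epsilon^{-2}\qquad\text{and}\qquad C\,H^{(d+1)/2}\epsilon^{-2}\log H .$$

In particular, no variant of SAM can have a guarantee for all general-sum games whose exponent of $H$ is independent of the number of policy parameters.

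## VI. Conclusion

This paper strengthened the guarantee that shaping advice does not distract agents. D-SAM converges almost surely to an exact first-order equilibrium of the original general-sum game. It allows advice that changes during training and critics of any accuracy. Its sample complexity is optimal up to one logarithm, jointly in the horizon, the accuracy and the initial distance.

The guarantee concerns first-order equilibria, which need not be local maxima for each agent, and the search is computationally feasible only for small $d$. It remains open whether the last logarithm is necessary, and whether the same exponent holds for two-agent zero-sum games.
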